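\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Corol}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\mk}{\mathcal{K}}
\newcommand{\mx}{\mathcal{X}}
\newcommand{\mh}{\mathcal{H}}
\newcommand{\me}{\mathcal{E}}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf A short proof of the excess risk bounds for minimum error entropy deep regression from dependent observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}:
Kengne and Wade gave excess risk bounds for two deep neural network estimators, one non-penalized and one sparse-penalized, that minimize the error entropy of a strongly mixing sample.
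This paper derives the bounds for both estimators from one inequality, whose proof is elementary and given in full.
Dependence is handled by averaging over the translates of a Cantor-like set of integers. No Bernstein inequality, covering number theorem or peeling argument is needed, and the only imported results are two standard approximation theorems.
The proof also requires less of the error density, and it lowers the logarithmic factor in the main theorem from $(\log n)^{\nu}$, $\nu>6$, to $(\log n)^5$.

\section{Introduction}

Sparse deep neural networks (DNN) attain nearly minimax rates in nonparametric regression; see \cite{SH,OK19,OK22} for independent data and, among others, \cite{KFK,AK,KW24,KW25} for time series.
Most of this theory concerns the square loss or a Lipschitz loss.
Kengne and Wade \cite{KW} recently studied the minimum error entropy (MEE) criterion, whose loss is in general neither.

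Their setting is a stationary process $Z_t=(X_t,Y_t)\in\mx\times\R$, $t\in\Z$, with $\mx\subset\R^d$ and
\begin{equation}\label{model}
Y_t=h_0(X_t)+\xi_t,
\end{equation}
where $\xi_t$ is independent of $X_t$ and has a known density $f$.
A measurable $h:\mx\to\R$ has risk and empirical risk
\[
R(h)=\E\big[-\log f(Y_0-h(X_0))\big],\qquad
\widehat R_n(h)=-\frac1n\sum_{i=1}^n\log f(Y_i-h(X_i)).
\]
A minimizer $h^*$ of $R$ is called a target, and $\me(h)=R(h)-R(h^*)$ is the excess risk.
With the network classes of Subsection \ref{dnn}, the non-penalized (NPDNN) and sparse-penalized (SPDNN) estimators are any measurable choices of
\[
\widehat h_{n,NP}\in\argmin_{h\in\mh_n(S_n)}\widehat R_n(h),\qquad
\widehat h_{n,SP}\in\argmin_{h\in\mh_n}\big[\widehat R_n(h)+J_n(h)\big].
\]
The penalty $J_n(h)=\sum_j\pi_{\lambda_n,\tau_n}(|\theta_j(h)|)$ is a sum over the parameters of $h$. The function $\pi_{\lambda_n,\tau_n}$ is non-decreasing, vanishes at $0$ and equals $\lambda_n$ on $(\tau_n,\infty)$.

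The proofs in \cite{KW} treat the two estimators separately. They involve a ghost sample, an auxiliary target for a truncated loss, two covering number theorems, peeling and the integration of tail bounds, and several steps are deferred to \cite{KW24,KW25}.
They rest on the Bernstein inequality of Merlev\`ede, Peligrad and Rio \cite{MPR}, which remains the standard tool under geometric strong mixing (see for instance \cite{DKMW}). The easier coupling arguments, used for example in \cite{KKM}, require $\beta$-mixing.

We replace all of this by a single comparison between risk and empirical risk (Proposition \ref{key}). Simultaneously for all $h\in\mh_n$,
\[
\me(h)\le2\big(\widehat R_n(h)-\widehat R_n(h_0)\big)+C\,k(h)\frac{(\log n)^4}{n}+\Delta_n,
\qquad \E\Delta_n\le C\frac{(\log n)^2}{n},
\]
where $k(h)$ counts the parameters of $h$ above a tiny threshold.
The sparsity constraint bounds $k(h)$ and the penalty dominates the term containing it, so each oracle inequality follows at once.
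To prove the comparison, we use the fact that a likelihood ratio has mean at most one to bound an exponential moment of one observation. Lemma \ref{mix} transfers this bound to the whole sample, and we sum over rounded networks.

Several ingredients are borrowed.
The dyadic recursion along a Cantor-like set comes from \cite{MPR}. There, the sample is exhausted by building new Cantor sets in the gaps of the previous ones, and a separate blocking estimate handles the smallest scale.
We instead run the recursion down to single points and average over the translates of one set, in the manner of Hoeffding \cite[Section 5]{Ho} and Janson \cite{Ja}. We have not seen this combination elsewhere. It loses one factor $\log n$, as the inequality of \cite{Ad} for Markov chains does, where \cite[Theorem 2]{MPR} loses two.
The truncation of $f$ is that of \cite{KW}, and discarding small parameters is an idea of \cite{OK22}.
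The passage from a likelihood ratio bound to a second moment bound is classical (see \cite{vE}), and the weighted sum over a discrete class goes back to \cite{BC}.

Section \ref{sec2} fixes the assumptions. Sections \ref{secNP} and \ref{secSP} state the results for the two estimators, Section \ref{secEx} applies them to Subbotin errors, and Section \ref{secDisc} compares the statements with those of \cite{KW}. The proofs are in Section \ref{secProof}.

\section{Notations, assumptions and deep neural networks}\label{sec2}

\subsection{Notations and assumptions}

We write $a_n\lesssim b_n$ when $a_n\le Cb_n$ for a constant $C$, and $a_n\asymp b_n$ when also $b_n\lesssim a_n$. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and the sup-norm $\|h\|_\infty$ of a predictor is taken over $\mx$.
Constants, and the rank $n_0$ from which a bound holds, depend only on $f$, $\sigma$, $\mx$ and the constants in the hypotheses. Suprema over targets are taken with these fixed.
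The assumptions are labelled as in \cite{KW}.

\begin{itemize}
\item[\textbf{(A0)}] $\mx$ is compact.
\item[\textbf{(A1)}] The activation $\sigma$ is $C_\sigma$-Lipschitz. Moreover, it is either piecewise linear, or locally quadratic and equal to the identity on a non-degenerate subinterval of $[0,1]$.
\item[\textbf{(A2)}] For some $\overline\alpha,c>0$ and all $j\ge1$, $\alpha(j)\le\overline\alpha e^{-cj}$. Here $\alpha(j)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ determined by $(Z_t)_{t\le0}$ and $B$ determined by $(Z_t)_{t\ge j}$.
\item[\textbf{(A3)}] For some $\kappa\ge1$ and $\mk_0,\epsilon_0>0$, we have $\me(h)\le\mk_0\,\E|h(X_0)-h^*(X_0)|^\kappa$ whenever $\|h-h^*\|_\infty\le\epsilon_0$.
\item[\textbf{(A4$'$)}] $f$ is $\mk_f$-Lipschitz.
\item[\textbf{(A5)}] For each $C>0$ there is $p=p(C)\ge1$ such that every random variable $U$ with $|U|\le C$ satisfies, for large $n$,
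\[
\E\Big[|\log f(\xi_0+U)|\,\ind_{\{f(\xi_0+U)\le n^{-p}\}}\Big]\lesssim\frac{\log n}{n}.
\]
\end{itemize}
In (A1), a piecewise linear function has a finite, non-zero number of break points. A locally quadratic function has three bounded continuous derivatives on some open interval, at one point of which $\sigma'\sigma''\ne0$.
Assumption (A4$'$) is the first part of (A4) in \cite{KW}; the conditions imposed there on $f'$ and $f'/f$ are not needed.

\begin{prop}\label{target}
Under (A4$'$) and (A5), $f$ is bounded, $h_0$ is a target, and every target equals $h_0$ almost everywhere for the law of $X_0$.
\end{prop}

Changing $h_0$ on a null set does not affect (\ref{model}), so from now on we take $h_0=h^*$.

\subsection{Deep neural networks}\label{dnn}

A network of depth $L$ is a map $h=A_{L+1}\circ\sigma\circ A_L\circ\dots\circ\sigma\circ A_1$, where $A_j:\R^{p_{j-1}}\to\R^{p_j}$ is affine, $p_0=d$, $p_{L+1}=1$, and $\sigma$ acts on each coordinate.
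Its width is $\max_{1\le j\le L}p_j$. A network is always given together with the vector $\theta(h)$ of all its matrix entries and shifts, and $\|\theta(h)\|_0$ is the number of those that are non-zero.
Throughout, $F>0$ is fixed and
\begin{equation}\label{arch}
L_n\asymp\log n,\qquad 1\le N_n\lesssim n^{\nu_1},\qquad 1\le B_n\lesssim n^{\nu_2}
\end{equation}
for some $\nu_1,\nu_2>0$. We set
\begin{align*}
\mh_n&=\{h:\ \mathrm{depth}(h)\le L_n,\ \mathrm{width}(h)\le N_n,\ \|\theta(h)\|_\infty\le B_n,\ \|h\|_\infty\le F\},\\
\mh_n(S)&=\{h\in\mh_n:\ \|\theta(h)\|_0\le S\}.
\end{align*}
These are the classes $\mh_\sigma(L_n,N_n,B_n,F)$ and $\mh_\sigma(L_n,N_n,B_n,F,S)$ of \cite{KW}. Finally, let
\begin{equation}\label{eta}
\eta_n=\big(n(N_n+1)B_n\big)^{-(L_n+1)},\qquad k(h)=\#\{j:\ |\theta_j(h)|\ge\eta_n\}.
\end{equation}

\section{Excess risk bounds for the MEE-based NPDNN}\label{secNP}

We begin with an oracle inequality that assumes no smoothness.

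\begin{thm}\label{oracleNP}
Assume (A0), (A1), (A2), (A4$'$), (A5) and $\|h_0\|_\infty\le C_0$. There are $C$ and $n_0$ such that, for all $n\ge n_0$ and $S_n\ge1$,
\[
\E\,\me(\widehat h_{n,NP})\le2\inf_{h\in\mh_n(S_n)}\me(h)+C\,\frac{S_n(\log n)^4}{n}.
\]
\end{thm}

\noindent\textbf{Class of H\"older functions.}
For $\beta,A>0$, the ball $\mathcal C^\beta(D,A)$ consists of the functions $h:D\to\R$ with
\[
\sum_{|\boldsymbol\alpha|_1<\beta}\sup_D|\partial^{\boldsymbol\alpha}h|
+\sum_{|\boldsymbol\alpha|_1=\lfloor\beta\rfloor}\ \sup_{x\ne y}\frac{|\partial^{\boldsymbol\alpha}h(x)-\partial^{\boldsymbol\alpha}h(y)|}{|x-y|^{\beta-\lfloor\beta\rfloor}}\le A.
\]
The next statement is the main theorem, \cite[Theorem 3.2]{KW}, with the exponent $5$ in place of $\nu>6$.

\begin{thm}\label{holder}
Assume (A0)--(A3), (A4$'$) and (A5), and let $s>0$ and $F\ge\mk^*>0$. There are $L_0,N_0,S_0,B_0>0$ such that the architecture
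\[
L_n=\frac{sL_0}{\kappa s+d}\log n,\quad N_n=N_0n^{\frac d{\kappa s+d}},\quad
S_n=\frac{sS_0}{\kappa s+d}\,n^{\frac d{\kappa s+d}}\log n,\quad B_n=B_0n^{\frac{4(d+s)}{\kappa s+d}}
\]
gives, for $n\ge n_0$,
\[
\sup_{h^*\in\mathcal C^s(\mx,\mk^*)}\E\,\me(\widehat h_{n,NP})\lesssim n^{-\frac{\kappa s}{\kappa s+d}}(\log n)^5.
\]
\end{thm}

\noindent\textbf{Class of composition H\"older functions.}
Following \cite{SH}, $\mathcal G(q,\mathbf d,\mathbf t,\boldsymbol\beta,A)$ consists of the maps $g_q\circ\dots\circ g_0$ on $[0,1]^d$ with $g_i:[l_i,u_i]^{d_i}\to[l_{i+1},u_{i+1}]^{d_{i+1}}$. Here $d_0=d$, $d_{q+1}=1$ and $|l_i|,|u_i|\le A$ for $i\ge1$. Each component of $g_i$ depends on at most $t_i$ variables and lies in the $\beta_i$-H\"older ball of radius $A$. Put
\[
\beta_i^*=\beta_i\prod_{j>i}(\beta_j\wedge1),\qquad \phi_n=\max_{0\le i\le q}n^{-2\beta_i^*/(2\beta_i^*+t_i)}.
\]
We obtain \cite[Theorem 3.3]{KW} with the same gain.

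\begin{thm}\label{comp}
Let $\mx=[0,1]^d$ and $\sigma(x)=x\vee0$, and assume (A2), (A3), (A4$'$) and (A5).
Let $L_0'\log n\le L_n\lesssim\log n$, where $L_0'$ is the constant of Proposition \ref{approx}(b). Let $N_n\asymp n\phi_n$, $S_n\asymp n\phi_n\log n$, $B_n=B\ge1$ and $F\ge\mk^*$. Then, for $n\ge n_0$,
\[
\sup_{h^*\in\mathcal G(q,\mathbf d,\mathbf t,\boldsymbol\beta,\mk^*)}\E\,\me(\widehat h_{n,NP})\lesssim\phi_n^{\kappa/2}+\phi_n(\log n)^5.
\]
\end{thm}

\section{Excess risk bounds for the MEE-based SPDNN}\label{secSP}

The following oracle inequality corresponds to Theorem 4.1 and Corollary 4.2 of \cite{KW}.

\begin{thm}\label{oracleSP}
Assume (A0), (A1), (A2), (A4$'$), (A5) and $\|h_0\|_\infty\le C_0$. There are $C$ and $n_0$ such that, if $n\ge n_0$, $\lambda_n\ge C(\log n)^4/n$ and $\tau_n<\eta_n$, then
\[
\E\,\me(\widehat h_{n,SP})\le2\inf_{h\in\mh_n}\big[\me(h)+J_n(h)\big]+C\,\frac{(\log n)^2}{n}.
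\]
\end{thm}

The tuning in \cite{KW} is $\lambda_n\asymp(\log n)^{\nu_3}/n$ with $\nu_3>5$, and $\tau_n\lesssim\eta_n/(L_n+1)$. It meets our conditions for large $n$. The remainder obtained there is $(\log n)^3/n$.

\begin{Corol}\label{ratesSP}
Assume (A0)--(A3), (A4$'$) and (A5). Let $F\ge\mk^*$, $\tau_n<\eta_n$ and $\lambda_n\asymp(\log n)^{\nu-1}/n$ with $\nu>5$. The following bounds hold for $n\ge n_0$.
\begin{enumerate}
\item If $L_n\ge\frac{sL_0}{\kappa s+d}\log n$, $N_n\gtrsim n^{\frac d{\kappa s+d}}$ and $B_n\gtrsim n^{\frac{4(d+s)}{\kappa s+d}}$, then
\[
\sup_{h^*\in\mathcal C^s(\mx,\mk^*)}\E\,\me(\widehat h_{n,SP})\lesssim n^{-\frac{\kappa s}{\kappa s+d}}(\log n)^\nu.
\]
\item If $\mx=[0,1]^d$, $\sigma(x)=x\vee0$, $L_n\ge L_0'\log n$ and $N_n\gtrsim n\phi_n$, then
\[
\sup_{h^*\in\mathcal G(q,\mathbf d,\mathbf t,\boldsymbol\beta,\mk^*)}\E\,\me(\widehat h_{n,SP})\lesssim\phi_n^{\kappa/2}+\phi_n(\log n)^\nu.
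\]
\end{enumerate}
\end{Corol}

\section{Examples}\label{secEx}

Let $f(u)=C_r\exp(-|u|^r/r)$ be a Subbotin density with $r\ge1$. It is Lipschitz.
If $|U|\le C$, then $|\log f(\xi_0+U)|\le V:=|\log C_r|+(|\xi_0|+C)^r/r$, and $\E[Ve^{aV}]<\infty$ for some $a\in(0,1]$. The expectation in (A5) is therefore at most
$\E[V\ind_{\{V\ge p\log n\}}]\le n^{-ap}\,\E[Ve^{aV}]$, so (A5) holds with $p=1/a$.

Next, $\me(h)=\E\,\Gamma(h_0(X_0)-h(X_0))$, where $\Gamma(u)=\E[|\xi_0+u|^r-|\xi_0|^r]/r$. We have $\Gamma(0)=\Gamma'(0)=0$, and
$\Gamma''(u)=-\int|v|^{r-1}\mathrm{sign}(v)f'(v-u)\,dv$ is bounded on $[-1,1]$. Hence (A3) holds with $\epsilon_0=1$ and any $\kappa\in[1,2]$.

For Gaussian errors, $\me(h)=\frac12\E|h(X_0)-h_0(X_0)|^2$. The NPDNN rates are then $n^{-2s/(2s+d)}(\log n)^5$ and $\phi_n(\log n)^5$, which up to logarithms are the rates of \cite{SH} for independent data.

\section{Discussion}\label{secDisc}

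Our statements spell out three conditions that \cite{KW} uses without listing them.
First, $F\ge\mk^*$ is necessary in Theorem \ref{holder}, since otherwise the constant target $\mk^*$ cannot be approximated.
Second, the constant in $L_n\asymp\log n$ has to be large enough for the approximation theorems to apply.
Third, Section 4 of \cite{KW} does not list the Lipschitz property of $f$, and its Theorem 4.1 and Corollary 4.2 do not list (A0). The proof given there uses the former through its Lemma 7.1 and the latter through a sup-norm covering bound.

There is also one difference in tuning. Corollary 4.3 of \cite{KW} announces every exponent $\nu>5$ for a penalty with $\nu_3>5$. We reach every $\nu>5$ by taking $\nu_3=\nu-1$, which Theorem \ref{oracleSP} now permits. For a prescribed $\nu_3>5$ we claim only the exponent $\nu_3+1$, which comes from the penalty of the approximating network.

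Finally, two steps of \cite{KW} need more justification than they receive there.
The bound $\E g^2\lesssim(\log n)\,\E g$ for the truncated excess loss $g$ is deduced from $|g|\lesssim\log n$ alone, although $g$ changes sign. Also, the truncation error is estimated for a fixed network and then used for a data-dependent one. Inequalities (\ref{second}) and (\ref{trunc}) below take the place of these steps.

\section{Proofs of the main results}\label{secProof}

We first prove two lemmas. The first is the only place where mixing is used.

\begin{lem}\label{mix}
Assume (A2), and fix an integer $b\ge1$ such that $\alpha(bj)\le4^{-j}$ for all $j\ge1$. Let $n\ge2$ and $m=\lceil\log_2n\rceil$. If $w$ is measurable, $w\le1$ and $\E e^{w(Z_0)}\le1$, then
\[
\E\exp\Big(\frac1{3bm}\sum_{i=1}^nw(Z_i)\Big)\le2.
\]
\end{lem}

\begin{proof}
Put $W_i=w(Z_i)$ for $1\le i\le n$ and $W_i=0$ for all other $i\in\Z$, and write $W(K)=\sum_{i\in K}W_i$.
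Let $K_0=\{0\}$, and form $K_{r+1}$ from two copies of $K_r$ separated by a gap:
\[
K_{r+1}=K_r\cup\big(K_r+\max K_r+b(2^{r+1}+m)\big).
\]
By induction, $|K_r|=2^r$ and $\max K_r=b\big((m+r)2^r-m\big)$. Set $a_r=\sup_{j\in\Z}\E e^{W(K_r+j)}$, so that $a_0\le1$.

We can write $e^{W(K_{r+1}+j)}=UV$, where the factors $U,V\in[0,e^{2^r}]$ come from the two copies of $K_r$. By the definition of $\alpha$,
\[
\E[UV]-\E U\,\E V=\int_0^{e^{2^r}}\!\!\int_0^{e^{2^r}}\mathrm{Cov}\big(\ind_{\{U>u\}},\ind_{\{V>v\}}\big)\,du\,dv
\le e^{2^{r+1}}4^{-2^{r+1}-m}\le4^{-m}.
\]
Thus $a_{r+1}\le a_r^2+4^{-m}$. Since $(1+x)^2\le1+3x$ on $[0,1]$, induction gives $a_r\le1+4^{r-m}$ for $r\le m$. In particular, $a_m\le2$.

As $n+\max K_m\le3bm2^m$, we can choose a set $I$ of exactly $3bm2^m$ integers containing $\{1-\max K_m,\dots,n\}$.
Each $i\in\{1,\dots,n\}$ lies in $K_m+j$ for exactly $2^m$ values of $j\in I$. Hence
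\[
\frac1{3bm}\sum_{i=1}^nW_i=\frac1{|I|}\sum_{j\in I}W(K_m+j).
\]
By convexity, the exponential of this average has mean at most $a_m$.
\end{proof}

The second lemma is the usual perturbation estimate for networks (compare \cite{SH,OK22}). For $h\in\mh_n$, let $\bar h$ be the network obtained by rounding each parameter toward zero to a multiple of $\eta_n$. It has exactly $k(h)$ non-zero parameters. Let $\mathcal N_k$ be the set of functions $\bar h$ with $h\in\mh_n$ and $k(h)=k$.

\begin{lem}\label{round}
Under (A0) and (A1), there are a constant $C$ and numbers $0<\Lambda_n\lesssim(\log n)^2$ such that, for all $h\in\mh_n$ and $k\ge0$,
\[
\|h-\bar h\|_\infty\le(C/n)^{L_n+1}\qquad\text{and}\qquad|\mathcal N_k|\le2^{-k}e^{k\Lambda_n}.
\]
\end{lem}

\begin{proof}
Let $a=1+C_\sigma+|\sigma(0)|+\sup_{x\in\mx}\|x\|_\infty$ and $Q=2a(N_n+d)B_n$.
We show by induction that the outputs of the $j$-th affine maps of $h$ and $\bar h$ have coordinates bounded by $Q^j$ and differing by at most $\eta_nQ^j$.
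Append a coordinate $1$ to the inputs of these maps to account for the shifts. The inputs then have at most $N_n+d$ coordinates, bounded by $aQ^{j-1}$ and differing by at most $a\eta_nQ^{j-1}$.
So the outputs are bounded by $(N_n+d)B_naQ^{j-1}\le Q^j$, and they differ by at most $(N_n+d)(1+B_n)a\eta_nQ^{j-1}\le\eta_nQ^j$.
By (\ref{eta}), $\|h-\bar h\|_\infty\le\eta_nQ^{L_n+1}\le(2ad/n)^{L_n+1}$.

The set $\mathcal N_0$ contains only the zero function. For $k\ge1$, an element of $\mathcal N_k$ is determined by its depth and by the positions and values of its $k$ non-zero parameters. There are at most $L_n+1$ depths, $(L_n+1)(N_n+d)^2$ positions and $2B_n/\eta_n$ values. We may therefore take
$\Lambda_n=\log\big(4(L_n+1)^2(N_n+d)^2B_n/\eta_n\big)$, and (\ref{arch}) gives $\Lambda_n\lesssim(\log n)^2$.
\end{proof}

\subsection{Proof of Proposition \ref{target}}

For each $u$, the graph of $f$ lies above a triangle of area $f(u)^2/\mk_f$, so $f\le\sqrt{\mk_f}$. Together with (A5) for $U=0$, this shows that $R(h_0)$ is finite.
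For a measurable $h$, let $\rho_h=f(Y_0-h(X_0))/f(\xi_0)$. Since $\xi_0$ is independent of $X_0$,
\begin{equation}\label{ratio}
\E\rho_h=\E\int_{\{f>0\}}f\big(u+h_0(X_0)-h(X_0)\big)\,du\le1.
\end{equation}
Hence $R(h)-R(h_0)=\E[-\log\rho_h]\ge\E[\rho_h-1-\log\rho_h]\ge0$.
Equality forces $\rho_h=1$ almost surely. Then, for almost every $x$ under the law of $X_0$, the densities $f$ and $f(\cdot+h_0(x)-h(x))$ coincide. No density is periodic, so $h(x)=h_0(x)$. \qed

\subsection{Proof of Theorems \ref{oracleNP} and \ref{oracleSP}}

Write $\widehat\me_n(h)=\widehat R_n(h)-\widehat R_n(h_0)$. For a fixed $h$, its mean is $\me(h)$.

\begin{prop}\label{key}
Assume (A0), (A1), (A2), (A4$'$), (A5) and $\|h_0\|_\infty\le C_0$. There are $C$ and $n_0$ such that, for each $n\ge n_0$, some random variable $\Delta_n$ with $\E\Delta_n\le C(\log n)^2/n$ satisfies, almost surely,
\begin{equation}\label{keyineq}
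\me(h)\le2\widehat\me_n(h)+C\,k(h)\frac{(\log n)^4}{n}+\Delta_n\qquad\text{for all }h\in\mh_n.
\end{equation}
\end{prop}

\begin{proof}
Throughout, $n$ is large. Let $C_1=C_0+F+1$, take $p=p(C_1)$ from (A5), and set
\[
\psi=\log\big(\|f\|_\infty/f\big)\ge0,\qquad M=\log\big(n^p\|f\|_\infty\big)\ge1.
\]
Recall that $\xi_i=Y_i-h_0(X_i)$ is a function of $Z_i$. Define the excess loss and its truncation by
\[
\ell_h(Z_i)=\psi(Y_i-h(X_i))-\psi(\xi_i),\qquad
g_h(Z_i)=\big(\psi(Y_i-h(X_i))\wedge M\big)-\big(\psi(\xi_i)\wedge M\big).
\]

\noindent\textbf{Step 1: Truncation and rounding.}
Let
\[
\Psi_i=\max_{|u|\le C_1}\psi(\xi_i+u),\qquad V_i=\Psi_i\ind_{\{\Psi_i\ge M\}},\qquad\varepsilon=\E V_0.
\]
Let $U$ be the smallest minimizer of the continuous function $u\mapsto f(\xi_0+u)$ on $[-C_1,C_1]$. It is a random variable, and $\Psi_0=\psi(\xi_0+U)$.
The event $\{\Psi_0\ge M\}$ equals $\{f(\xi_0+U)\le n^{-p}\}$, and on it $\Psi_0\le2|\log f(\xi_0+U)|$. So (A5) gives $\varepsilon\lesssim(\log n)/n$.

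For $h\in\mh_n$, truncation lowers each of the two terms of $\ell_h(Z_i)$ by an amount in $[0,V_i]$.
Moreover, $\psi\wedge M=\log\|f\|_\infty-\log(f\vee n^{-p})$ is $\mk_fn^p$-Lipschitz, while the bound on $\|h-\bar h\|_\infty$ in Lemma \ref{round} decays faster than any power of $n$. Therefore, for all $h\in\mh_n$,
\begin{equation}\label{trunc}
\|\bar h\|_\infty\le F+1\qquad\text{and}\qquad|\ell_h(Z_i)-g_{\bar h}(Z_i)|\le V_i+1/n.
\end{equation}

\noindent\textbf{Step 2: One fixed function.}
Fix a measurable $v$ with $\|v\|_\infty\le F+1$. Write $g=g_v(Z_0)$ and $\mu=\E g$, and note that $|g|\le M$.
If $\Psi_0<M$, nothing is truncated and $e^{-g}=\rho_v$. In all cases $e^{-g}\le\rho_v\vee1$, because truncation moves a difference toward $0$. Thus (\ref{ratio}) gives
\[
\E e^{-g}\le\E\rho_v+P(\Psi_0\ge M)\le1+\varepsilon.
\]
Next, $x^2\le(M+2)(e^{-x}-1+x)$ for all $x\le M$. For $x\le0$ this follows from Taylor's formula. For $x\ge0$, the function $(x+2)(e^{-x}-1+x)-x^2$ vanishes at $0$ and has derivative $1-(1+x)e^{-x}\ge0$. Consequently,
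\begin{equation}\label{second}
\E g^2\le(M+2)(\mu+\varepsilon).
\end{equation}
Let $\zeta=1/(2M+4)$. Using (\ref{second}) and $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get
\[
\E e^{-\zeta g}\le1-\zeta\mu+\tfrac\zeta2(\mu+\varepsilon)\le e^{-\zeta(\mu-\varepsilon)/2}.
\]
So $w=\frac\zeta2(\mu-\varepsilon-2g_v)$ satisfies $\E e^{w(Z_0)}\le1$ and $w\le3M\zeta/2\le1$. Lemma \ref{mix} yields
\begin{equation}\label{mgf}
\E e^{\gamma T(v)}\le2,\quad\text{where}\quad
T(v)=\E g_v(Z_0)-\varepsilon-\frac2n\sum_{i=1}^ng_v(Z_i),\quad
\gamma=\frac{n\zeta}{6bm}\asymp\frac n{(\log n)^2}.
\end{equation}

\noindent\textbf{Step 3: Summing over rounded networks.}
Let
\[
\Sigma=\sum_{k\ge0}e^{-k\Lambda_n}\sum_{v\in\mathcal N_k}e^{\gamma T(v)}.
\]
By Lemma \ref{round} and (\ref{mgf}), $\E\Sigma\le2\sum_{k\ge0}2^{-k}=4$, so $\E\log\Sigma\le\log4$.
Each term of the sum is at most $\Sigma$, so $\gamma T(\bar h)\le k(h)\Lambda_n+\log\Sigma$ for every $h\in\mh_n$. With (\ref{trunc}), this gives
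\[
\me(h)-2\widehat\me_n(h)\le\frac{k(h)\Lambda_n}{\gamma}+\Delta_n,\qquad
\Delta_n:=\frac{\log\Sigma}{\gamma}+2\varepsilon+\frac2n\sum_{i=1}^nV_i+\frac3n.
\]
Finally, $\Lambda_n/\gamma\lesssim(\log n)^4/n$ and $\E\Delta_n\le\gamma^{-1}\log4+4\varepsilon+3/n\lesssim(\log n)^2/n$.
\end{proof}

For Theorem \ref{oracleNP}, fix $h\in\mh_n(S_n)$. We have $k(\widehat h_{n,NP})\le S_n$ and $\widehat\me_n(\widehat h_{n,NP})\le\widehat\me_n(h)$, so (\ref{keyineq}) gives
\[
\me(\widehat h_{n,NP})\le2\widehat\me_n(h)+CS_n(\log n)^4/n+\Delta_n.
\]
For Theorem \ref{oracleSP}, fix $h\in\mh_n$. Since $\tau_n<\eta_n$, we have $J_n(\cdot)\ge\lambda_nk(\cdot)\ge Ck(\cdot)(\log n)^4/n$, so (\ref{keyineq}) gives
\[
\me(\widehat h_{n,SP})\le2\big[\widehat\me_n(\widehat h_{n,SP})+J_n(\widehat h_{n,SP})\big]+\Delta_n
\le2\big[\widehat\me_n(h)+J_n(h)\big]+\Delta_n.
\]
In both cases, take expectations and then the infimum over $h$. \qed

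\subsection{Proof of Theorems \ref{holder} and \ref{comp} and of Corollary \ref{ratesSP}}

We use the two deterministic approximation results on which the rates in \cite{KW} also rely.
Part (a) is \cite[Theorem 3.2]{Ke}, which extends the main theorem of \cite{OK19} from the cube to compact sets.
Part (b) is the approximation bound obtained in the proof of \cite[Theorem 1]{SH} from Theorem 5 and Lemma 3 of that paper; see also \cite{SV}.

\begin{prop}\label{approx}
\begin{enumerate}
\item[(a)] Assume (A0) and (A1), and let $s,\mk^*>0$. There are $L_0,N_0,S_0,B_0>0$ such that, for each $h^*\in\mathcal C^s(\mx,\mk^*)$ and $\epsilon\in(0,1/e]$, some network $h$ satisfies $\|h-h^*\|_\infty\le\epsilon$ and
\begin{gather*}
\mathrm{depth}(h)\le L_0\log(1/\epsilon),\qquad\mathrm{width}(h)\le N_0\epsilon^{-d/s},\\
\|\theta(h)\|_0\le S_0\epsilon^{-d/s}\log(1/\epsilon),\qquad\|\theta(h)\|_\infty\le B_0\epsilon^{-4(d/s+1)}.
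\end{gather*}
\item[(b)] Let $\mx=[0,1]^d$, $\sigma(x)=x\vee0$ and $\mathcal G=\mathcal G(q,\mathbf d,\mathbf t,\boldsymbol\beta,\mk^*)$. There is $L_0'>0$ with the following property. For each $c_1>0$ there are $C$ and $n_0$ such that, for $n\ge n_0$ and $h^*\in\mathcal G$, some network $h$ satisfies $\|h-h^*\|_\infty\le C\phi_n^{1/2}$ and
\[
\mathrm{depth}(h)\le L_0'\log n,\quad\mathrm{width}(h)\le c_1n\phi_n,\quad
\|\theta(h)\|_0\le c_1n\phi_n\log n,\quad\|\theta(h)\|_\infty\le1.
\]
\end{enumerate}
\end{prop}

In both classes $\|h^*\|_\infty\le\mk^*\le F$, so the oracle inequalities hold with $C_0=\mk^*$.
Given a network $h$ with $\|h-h^*\|_\infty\le\epsilon\le\epsilon_0/2$, multiply its last affine map by $F/(F+\epsilon)$. The new network $\widetilde h$ obeys the same size bounds, and it satisfies $\|\widetilde h\|_\infty\le F$ and $\|\widetilde h-h^*\|_\infty\le2\epsilon$. By (A3),
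\begin{equation}\label{bias}
\me(\widetilde h)\le\mk_0(2\epsilon)^\kappa.
\end{equation}

For Theorem \ref{holder}, apply (a) with $\epsilon=n^{-s/(\kappa s+d)}$. The four size bounds are then exactly $L_n$, $N_n$, $S_n$ and $B_n$, so $\widetilde h\in\mh_n(S_n)$. Theorem \ref{oracleNP} and (\ref{bias}) give
\[
\E\,\me(\widehat h_{n,NP})\lesssim\epsilon^\kappa+\frac{S_n(\log n)^4}{n}\lesssim n^{-\frac{\kappa s}{\kappa s+d}}(\log n)^5.
\]

For Theorem \ref{comp}, apply (b) with $c_1$ so small that $\widetilde h\in\mh_n(S_n)$. Now $\epsilon\asymp\phi_n^{1/2}$ and $S_n/n\asymp\phi_n\log n$, and the same argument gives the bound $\phi_n^{\kappa/2}+\phi_n(\log n)^5$.

For Corollary \ref{ratesSP}, apply (a) with $\epsilon=c_2n^{-s/(\kappa s+d)}$ and $c_2\ge1$ large, or (b) with $c_1$ small, so that $\widetilde h\in\mh_n$.
Then $J_n(\widetilde h)\le\lambda_n\|\theta(\widetilde h)\|_0$ is at most a constant times $n^{-\kappa s/(\kappa s+d)}(\log n)^\nu$ in the first case and $\phi_n(\log n)^\nu$ in the second. Theorem \ref{oracleSP} and (\ref{bias}) finish the proof. \qed

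\end{document}
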